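# The Price of Grouping in Variable Sparsity Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable Sparsity Kernel Learning (VSKL) divides $N$ kernels into $n$ groups and regularizes with a sparse norm inside the groups and a non-sparse norm across them. This paper determines, for every grouping, how many SVM calls are needed to solve it. Let the inner and outer exponents be $1\le r\le2\le s\le\infty$, let $N_t$ be the number of kernels in the $t$ largest groups, and let $T^*$ be the least positive integer $t$ with

$$t^2\ \ge\ (N_t/t)^{2/r-1}\,\max(1,n/t)^{1-2/s}.$$

Every randomized wrapper needs $\Omega(T^*)$ calls to approximate the optimum within a factor of two. A deterministic wrapper attains relative duality gap $\varepsilon$ with $T^*\,\mathrm{poly}(\log(2N)/\varepsilon)$ calls, whatever the data. In particular, for $r=1$, groups of equal size never cost more than about $N^{1/3}$ calls. Unequal groups can cost $N^{(s-1)/(2s-1)}$, which for $s>2$ is polynomially more than either ungrouped formulation.

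**Keywords:** multiple kernel learning, mixed-norm, wrapper methods, oracle complexity, width reduction

## 1. Introduction

The subject of this paper is the computational cost of the grouping in Multiple Kernel Learning (MKL). Szafranski et al. (2008) proposed regularizing with an $l_r$ norm within groups of kernels and an $l_s$ norm across groups. Aflalo et al. (2011) developed the case $r=1$, $s\ge2$ under the name VSKL. In VSKL the grouping controls sparsity: a single group gives sparse MKL, and singleton groups give a non-sparse combination. We ask how the difficulty of training varies between these two ends.

MKL is commonly solved by *wrappers*, which repeatedly choose kernel weights and train an SVM (Sonnenburg et al., 2006; Rakotomamonjy et al., 2008; Kloft et al., 2011). Their natural cost is the number of SVM calls. For the wrapper `mirrorVSKL`, Aflalo et al. (2011) prove an iteration bound that is logarithmic in the group sizes. That bound concerns additive error and contains a Lipschitz constant depending on the data and the regularization parameter. The number of calls per iteration is estimated experimentally. We study relative error without assumptions on the data, so that the cost depends only on the regularizer and the accuracy.

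The closest earlier results count weighted least-squares solves in regression and flow problems. The width-reduction method of Christiano et al. (2011) leads to about $N^{1/3}$ solves for $l_\infty$ and block $l_1$ objectives (Chin et al., 2013; Ene and Vladu, 2019), and $N^{(s-2)/(3s-2)}$ for $l_s$ objectives (Adil et al., 2019). For multicommodity flow, an $l_\infty(l_1)$ problem with $n$ groups of size $k$, Kelner et al. (2012) nest two loops and use about $n^{1/3}\mathrm{poly}(k)$ solves. Faster flow algorithms use graph structure that a wrapper does not have (Sherman, 2017). Adil et al. (2024) prove lower bounds for proximal oracles, where the algorithm chooses a centre rather than weights. We know of no matching bounds in terms of the grouping.

We give such bounds. They have three notable consequences for $r=1$.

**a)** For $n$ groups of size $k$ and $s=\infty$, the cost is $(nk)^{1/3}$ up to logarithms. Thus the optimal dependence on $k$ in the nested problem is $k^{1/3}$.

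**b)** The cost does not interpolate between the two ends. For $s=\infty$ both ends cost $N^{1/3}$, while one large group together with many singletons costs $N^{1/2}$.

**c)** Even a Euclidean outer norm is not free. For $s=2$, one group of size $k$ costs $k^{1/3}$, and many such groups cost $k^{1/2}$.

The obstacle for an algorithm is that width reduction needs the optimal value of the weighted problem to move in one direction. In VSKL, the corrections within groups lower this value and those across groups raise it. Our algorithm, `trackVSKL`, makes one kind of correction reversible and keeps it nearly optimal, at a cost charged to the progress of the other kind.

Section 2 defines the model and states the result. Section 3 presents and analyzes `trackVSKL`. Section 4 proves the lower bound, and Section 5 discusses what remains open.

## 2. Formulation and Main Result

This section fixes notation. The letter $i$ indexes kernels and $j$ indexes groups, and $i\in j$ means that kernel $i$ is in group $j$. The group sizes are $n_1\ge\dots\ge n_n\ge1$, and $N_t=n_1+\dots+n_{\min(t,n)}$. For $x\in\mathbb R^N$, let $x_{[j]}$ be its restriction to group $j$. With a star denoting the conjugate exponent, put

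$$\|x\|=\big\|(\|x_{[j]}\|_r)_j\big\|_s,\qquad \|z\|_*=\big\|(\|z_{[j]}\|_{r^*})_j\big\|_{s^*},\qquad \rho=\frac2r-1,\qquad \sigma=1-\frac2s .$$

Then $r,r^*=2/(1\pm\rho)$ and $s^*,s=2/(1\pm\sigma)$. We use Hölder's inequality in the form

$$\|u\|_{2/(1+a)}^2\le\Big(\sum_l m_l\Big)^a\sum_l\frac{u_l^2}{m_l^a}\qquad(0\le a\le1,\ m_l>0).\tag{1}$$

For a classifier $(\mathbf w,b)$, let $x_i(\mathbf w)$ be the RKHS norm of its $i$th block, and let $\ell(\mathbf w,b)$ be $C$ times its total hinge loss. Let $\mathbf Q_i$ be the $i$th Gram matrix with rows and columns multiplied by the labels, and put $z_i(\alpha)=(\alpha^\top\mathbf Q_i\alpha)^{1/2}$. The primal and dual objectives are

$$P(\mathbf w,b)=\tfrac12\|x(\mathbf w)\|^2+\ell(\mathbf w,b),\qquad D(\alpha)=\mathbf 1^\top\alpha-\tfrac12\|z(\alpha)\|_*^2 .$$

Here $0\le\alpha\le C$, and $\alpha$ has equal sums over the two classes. By Fenchel duality, $\min P=\max D=:\mathrm{OPT}$. We assume both labels occur, so $\mathrm{OPT}>0$. The formulation $\mathbf{VSKL}_q$ is the case $r=1$, $s=2q$.

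### 2.1 SVM Calls

A call with weights $\theta>0$ solves

$$E(\theta)=\min_{\mathbf w,b}\Big\{\frac12\sum_i\frac{x_i^2}{\theta_i}+\ell\Big\}=\max_\alpha\Big\{\mathbf 1^\top\alpha-\frac12\sum_i\theta_iz_i^2\Big\}.\tag{2}$$

At a solution, $x_i=\theta_iz_i$. We call $e_i=x_iz_i$ the *energy* of kernel $i$, and write $e_j=\sum_{i\in j}e_i$ and $e_{\rm tot}=\sum_ie_i$.

**Lemma 2.1** *The solution at $\theta$ satisfies $\mathbf 1^\top\alpha-\ell=e_{\rm tot}\le2E(\theta)$. For every $\theta'>0$,*

$$\sum_ie_i\Big(1-\frac{\theta_i'}{\theta_i}\Big)\le2E(\theta')-2E(\theta)\le\sum_ie_i\Big(\frac{\theta_i}{\theta_i'}-1\Big).$$

**Proof** For the first claim, equate the two sides of (2) and use $\ell\ge0$. For the second, insert the solutions at $\theta$ into the two problems at $\theta'$. ■

**Definition 2.1** *A wrapper knows $r,s,C$, the grouping and the labels. It accesses the kernels only through calls with adaptively chosen $\theta\ge0$. A call returns $E(\theta)$, an optimal $(\alpha,b)$, and the rows of all $N$ Gram matrices indexed by the support vectors. The solver may break ties arbitrarily.*

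The scale of $\theta$ is unrestricted, which amounts to letting the wrapper vary $C$. The returned rows determine $z$, so the model includes `mirrorVSKL` and `simpleMKL`. They also supply the second-order information used by HessianMKL (Chapelle and Rakotomamonjy, 2008).

### 2.2 The Cost of a Grouping

For $1\le t\le N$ define

$$\mathsf a(t)=(N_t/t)^\rho,\qquad \mathsf b(t)=\max(1,n/t)^\sigma .$$

Both are nonincreasing and at least $1$. Let $T^*$ be the least integer $t\geq1$ with $t^2\ge\mathsf a(t)\mathsf b(t)$.

**Theorem 2.2** *The following hold, with absolute constants, for every grouping and all $1\le r\le2\le s\le\infty$.*

1. *For $0<\varepsilon\le1/2$, a deterministic wrapper finds $(\mathbf w,b)$ and a feasible $\alpha$ with $P(\mathbf w,b)\le(1+\varepsilon)D(\alpha)$ in $O\big(T^*(\varepsilon^{-1}\log2N)^c\big)$ calls.*
2. *A randomized wrapper that, on every data set, outputs a number in $[\mathrm{OPT},2\,\mathrm{OPT}]$ with probability at least $2/3$ needs $\Omega(T^*)$ calls in the worst case.*

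**Corollary 2.3** *For $\mathbf{VSKL}_q$, the order of $T^*$ is as follows.*

| Grouping | Order of $T^*$ |
|---|---|
| at most $N^{1/3}$ groups | $N^{1/3}$ |
| $n$ groups of size $k$ | $\min\{(nk)^{1/3},\ (k^qn^{q-1})^{1/(3q-1)}\}$ |
| one group of size $k$ and $n-1$ singletons, $q=\infty$ | $\max\{k^{1/3},\ n^{1/3},\ (nk)^{1/4}\}$ |
| worst grouping of $N$ kernels | $N^{(2q-1)/(4q-1)}$ |

**Proof** The defining inequality is $t^3\ge N_t\max(1,n/t)^{1-1/q}$. The first three rows follow from $N\min(1,t/n)\le N_t\le N$, from $N_t=k\min(t,n)$, and from $N_t=k+\min(t,n)-1$, respectively. For the last row, $N_t\le N$ and $n\le N$ always hold. Both are attained within a factor of two by one group of $\lceil N/2\rceil$ kernels and singletons otherwise. ■

## 3. Algorithm for Solving the Formulation

This section proves part 1 of Theorem 2.2. The algorithm consists of *stages*, each made of $R$ *rounds*, and each round makes about $M$ calls. The doubling of weights above a threshold is adapted from Christiano et al. (2011) and Ene and Vladu (2019).

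### 3.1 Choice of Parameters

Put $L=\varepsilon^{-1}\log2N$, $\beta=1/L$ and $H=L^{c_0}$, where $c_0$ is a large absolute constant. We may assume that $\varepsilon$ is below a constant depending on $c_0$, and it suffices to reach relative gap $O(\varepsilon)$. We write $u\lesssim v$ if $u\le L^cv$ for an absolute constant $c$ that does not depend on $c_0$.

First move $\rho$ and $\sigma$ to the nearest points of $[\beta,1-\beta]$. Squared norms and the product $\mathsf a(t)\mathsf b(t)$ change by a factor of at most $N^{2\beta}\le\exp(2\varepsilon)$. A solution of the modified problem therefore serves for the original one, after multiplying $\alpha$ by $\exp(-2\varepsilon)$.

Keep the original $T^*$, and let $\mathsf a=\mathsf a(T^*)$ and $\mathsf b=\mathsf b(T^*)$ refer to the new exponents. Thus $r^*,s\le2L$ and $\mathsf{ab}\le2(T^*)^2$. Set

$$R=\lceil H^3\min(\mathsf a,\mathsf b)\rceil,\quad M=\Big\lceil\frac{T^*}{\min(\mathsf a,\mathsf b)}\Big\rceil,\quad T=RM,\quad K=\frac RH,\quad \delta=\frac1M,\quad U=\frac4\varepsilon .$$

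Then $\log T\le L$ and

$$T^*\le T\le5H^3T^*,\quad RM^2\ge\tfrac12H^3\max(\mathsf a,\mathsf b),\quad (N_T/T)^\rho\le\mathsf a,\quad (n/T)^\sigma\le\mathsf b.\tag{3}$$

### 3.2 The `trackVSKL` Procedure

A stage starts from upper bounds $x^0$ and $\ell^0$ on the block norms and loss of some classifier. Let $\tau=\frac12\|x^0\|^2+\ell^0$. Within the stage we divide objective terms and energies by $\tau$, and $x,z$ by $\sqrt\tau$. We may thus take $\tau=1$. Put $\mu_i^0=(x_i^0/\|x_{[j]}^0\|_r)^r$ for $i\in j$, or $\mu_i^0=1/n_j$ if $x^0_{[j]}=0$.

Every call has the form $\theta_i=\tilde\mu_i^{\,\rho}/\tilde\nu_j^{\,\sigma}$ for $i\in j$. With each call we associate

$$X_j=(e_j/\tilde\nu_j^{\,\sigma})^{1/2},\qquad Z_j=(e_j\tilde\nu_j^{\,\sigma})^{1/2},\qquad \zeta_i=(e_i/\tilde\mu_i^{\,\rho})^{1/2}=z_i/\tilde\nu_j^{\,\sigma/2}.$$

A round *retains* some of its calls. A bar with superscript $k$ denotes the average over the calls retained in round $k$.

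**Algorithm 1 (one stage).** Start with $S_j^0=n^{-1/s}$ and $Y_i^0=1/N$. For $k=1,\dots,R$:

1. Set $\hat\nu_j=(S_j^{k-1}/\|S^{k-1}\|_s)^s$ and $\hat\mu_i=(Y_i^{k-1}/\|Y_{[j]}^{k-1}\|_{r^*})^{r^*}$.
2. Run Algorithm 2 with $\nu_j=\hat\nu_j+\varepsilon/n$ and $\mu_i=\hat\mu_i+\varepsilon\mu_i^0+\varepsilon/n_j$.
3. Set $S^k=S^{k-1}+\bar X^k$ and $Y^k=Y^{k-1}+\bar z^k$.

Return the averages over $k$ of $\bar{\mathbf w}^k,\bar b^k,\bar\alpha^k,\bar x^k,\bar\ell^k$.

A round uses weights $\tilde\mu\ge\mu$ and $\tilde\nu\ge\nu$. Inserting the starting classifier into (2) and applying Hölder's inequality shows that, whenever $\sum_j\tilde\nu_j\le2$,

$$e_{\rm tot}\le2E\le\varepsilon^{-1}\sum_j\tilde\nu_j^{\,\sigma}\|x_{[j]}^0\|_r^2+2\ell^0\le U.\tag{4}$$

One family of weights is *tracked*: it equals its base value times a vector $\omega$ that can move up or down. The other family changes only by doubling. The roles depend on the grouping.

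| | Case A: $\mathsf a\le\mathsf b$ | Case B: $\mathsf a>\mathsf b$ |
|---|---|---|
| tracked indices $l$ | kernels | groups |
| cells $B$ | the groups | one cell, containing all groups |
| tracked weights | $\tilde\mu_l=\mu_l\omega_l$ | $\tilde\nu_l=\nu_l\omega_l$ |
| $(m_l,\ \vartheta,\ c_l)$ | $(\mu_l,\ \rho,\ \delta)$ | $(\nu_l,\ \sigma,\ \delta+K\nu_l)$ |
| potential $f(\omega)$ | $2E+\sum_lc_l(\omega_l-1)$ | $U-2E+\sum_lc_l(\omega_l-1)$ |
| doubling rule | double $\tilde\nu_j$ if $e_j>K\tilde\nu_j$ | double $\tilde\mu_i$ if $e_i>H\tilde\mu_i(\Gamma_j+e_j)$ |

The counters $\Gamma_j$ are maintained by Algorithm 2. The vector $\omega$ stays in

$$\mathcal W=\Big\{\omega\ge\mathbf 1:\ \sum_{l\in B}m_l(\omega_l-1)\le\varepsilon\ \text{ for every cell }B\Big\}.$$

Products of vectors are taken coordinatewise, and $\min f$ means the minimum over $\mathcal W$.

**Algorithm 2 (one round).** Start with $\tilde\mu=\mu$, $\tilde\nu=\nu$, $\omega=\mathbf 1$ and $\Gamma_j=1/n$. Repeat until $M$ calls have been settled:

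1. Call the SVM. Subject to $\omega y\in\mathcal W$, find a minimizer $\hat y$ of the explicit convex function
$$\Psi(y)=\sum_l\big[c_l\omega_l(y_l-1)-e_l(y_l^\vartheta-1)\big].$$
Put $\Lambda=\max(2,\max_l\hat y_l)$.
2. If $\Psi(\hat y)\ge-\delta$ and $\Lambda=2$, the call is *settled*. Apply the doubling rule. Let $h_j$ be the total energy of the kernels in group $j$ whose $\theta_i$ is affected, put $h=\sum_jh_j$, and add $h_j$ to $\Gamma_j$.
3. Otherwise replace $\omega$ by $\omega(\mathbf 1+\eta(\hat y-\mathbf 1))$, where $\eta=\beta/(16\Lambda)$.

Retain the $\lceil M/2\rceil$ settled calls with the smallest $h$.

### 3.3 Analysis of a Round

**Lemma 3.1**

1. *Step 3 of Algorithm 2 decreases $f$ by at least $\beta^2\delta/512$.*
2. *At a settled call, $f(\omega)\le\min f+\delta$, and for every index $l$ in a cell $B$,*
$$\frac{e_l}{m_l\omega_l}\lesssim\frac{c_l}{m_l}+\sum_{l'\in B}e_{l'}.$$
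3. *The potential $f^+$ after a doubling step satisfies*
$$f^+\ge f\ \text{ on }\mathcal W,\qquad f^+(\omega)\le f(\omega)+h,\qquad \min f^+\ge f(\omega)-2\delta+\beta h/32 .$$

**Proof** In both cases Lemma 2.1 gives

$$\Psi(y)\le f(\omega y)-f(\omega)\le\sum_l\big[c_l\omega_l(y_l-1)+e_l(y_l^{-\vartheta}-1)\big].\tag{5}$$

The Karush–Kuhn–Tucker conditions for $\hat y$ give multipliers $\pi_B\ge0$, vanishing on slack cells, such that

$$\vartheta e_l\hat y_l^{\,\vartheta-1}/\omega_l\le c_l+\pi_Bm_l,\quad\text{with equality if }\omega_l\hat y_l>1.\tag{6}$$

Note also that $\vartheta(1-\vartheta)\ge\beta/2$.

*Part 1.* Let $\varphi(y)=\vartheta(y-1)-(y^\vartheta-1)$. Comparing second derivatives on each side of $1$ gives

$$\varphi(y)\ge\frac\beta4\,\frac{(y-1)^2}{\max(1,y)}.$$

Put $\Phi=\sum_le_l\varphi(\hat y_l)$ and $g=-\Psi(\hat y)\ge0$. Then $\sum_l(c_l\omega_l-\vartheta e_l)(\hat y_l-1)=-g-\Phi$. For $y\ge1/2$,

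$$y^{-\vartheta}-1\le\vartheta(1/y-1)\le-\vartheta(y-1)+2(y-1)^2 .$$

By (5), the step therefore changes $f$ by at most

$$-\eta(g+\Phi)+8\eta^2\Lambda\Phi/\beta=-\eta(g+\Phi/2).$$

If $\Lambda=2$, then $g>\delta$ and the claim follows. Otherwise $\hat y_l=\Lambda>2$ for some $l$. Equality in (6) gives $e_l\ge c_l\ge\delta$, so $\Phi\ge\beta\delta\Lambda/16$, and the claim follows again.

*Part 2.* The first assertion is immediate from (5). Multiply (6) by $\omega_l\hat y_l-1$ and sum over $B$. Complementary slackness gives

$$\pi_B\varepsilon\le\sum_{l\in B}e_l\hat y_l^{\,\vartheta}\le2\sum_{l\in B}e_l .$$

Substitute this in (6) and use $\hat y_l^{\,\vartheta-1}\ge1/2$.

*Part 3.* Doubling multiplies the affected $\theta_i$ by $2^{-\sigma}$ in Case A and by $2^\rho$ in Case B. Monotonicity of $E$ and Lemma 2.1 give the first two assertions. Let $h_l\le e_l$ be the affected part of $e_l$. Since $1-2^{-a}\ge a/2$ on $[0,1]$, Lemma 2.1 also gives

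$$f^+(\omega y)-f(\omega)\ge\Psi(y)+\frac\beta2\sum_lh_ly_l^\vartheta .$$

Put $\psi(y)=2(\frac{1+y}2)^\vartheta-1-y^\vartheta\ge0$. Because $\mathcal W$ is convex and the call is settled,

$$\Psi(y)=2\Psi\Big(\frac{\mathbf 1+y}2\Big)+\sum_le_l\psi(y_l)\ge-2\delta+\sum_lh_l\psi(y_l).$$

If $y_l\le1/2$, then $\psi(y_l)\ge\vartheta(1-\vartheta)(1-y_l)^2/4\ge\beta/32$. Otherwise $\beta y_l^\vartheta/2\ge\beta/4$. Summing over $l$ completes the proof. ■

**Proposition 3.1** *A round makes $\lesssim M$ calls. Throughout the round,*

$$\sum_j\tilde\nu_j\le1+2\varepsilon,\qquad \sum_{i\in j}\tilde\mu_i\le1+3\varepsilon\quad\text{for every }j.\tag{7}$$

*The sum of $h$ over the round is $\lesssim1$, every retained call has $h\lesssim\delta$, and every weight is doubled $\lesssim1$ times.*

**Proof** As long as (4) applies, $0\le\min f\le f(\mathbf 1)\le U$. Summing part 3 of Lemma 3.1 over at most $M$ settled calls then gives

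$$\sum h\le32(U+2)/\beta.\tag{8}$$

In Case A the bound on $\tilde\mu$ follows from the definition of $\mathcal W$. For $\tilde\nu$, use induction. A doubling step adds at most $h/K\le U/K\le\varepsilon$ to its sum, so (4) and (8) remain valid after that step. By (8), the total added so far is at most $32(U+2)/(\beta K)$. This is at most $\varepsilon$, because $K\ge H^2$.

In Case B the bound on $\tilde\nu$ follows from the definition of $\mathcal W$, so (8) holds. A doubling step increases $\sum_{i\in j}\tilde\mu_i$ by at most

$$\frac{h_j}{H(\Gamma_j+h_j)}\le\frac1H\log\frac{\Gamma_j+h_j}{\Gamma_j}.$$

The total increase is at most $H^{-1}\log(1+n\sum h)\le\varepsilon$.

The current value of the potential starts at most $U$, is nonnegative, and rises by at most $\sum h\lesssim1$ in total. Part 1 of Lemma 3.1 therefore allows $\lesssim1/\delta=M$ unsettled calls. A retained call has $h\le(2/M)\sum h$. Finally, all weights lie in $[\varepsilon/N,2]$, which bounds the number of doublings. ■

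The group weights vary during a stage, and we need a single vector that dominates all of them.

**Proposition 3.2** *Let $\nu_j^{\max}$ be the largest value of $\tilde\nu_j$ over the settled calls of a stage. Then $\sum_j\nu_j^{\max}\lesssim H$.*

The proof is in Appendix A.

### 3.4 Bounding the Widths

The error of Algorithm 1 will be controlled by

$$W_X=\Big(\sum_k\|\bar X^k\|_s^s\Big)^{1/s},\qquad W_z=\Big\|\Big(\big(\textstyle\sum_k\|\bar z_{[j]}^k\|_{r^*}^{r^*}\big)^{1/r^*}\Big)_j\Big\|_{s^*}.$$

**Proposition 3.3** *$W_X^2\lesssim R^2/H$ and $W_z^2\lesssim R^2/H$.*

**Proof** We use three observations.

First, suppose $u_l=(e_l/\tilde m_l^{\,a})^{1/2}$ and $p=2/(1-a)$. Then $u_l^p=e_l(e_l/\tilde m_l)^{ap/2}$, so any collection of such entries satisfies

$$\|u\|_p^2\le\Big(\sum_le_l\Big)^{1-a}\max_l(e_l/\tilde m_l)^a.\tag{9}$$

This applies to $X$ with $(a,p)=(\sigma,s)$, and to $\zeta$ with $(a,p)=(\rho,r^*)$. The entries may come from different calls.

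Second, call an entry *doubled* if its weight is doubled at that call. Each coordinate has $\lesssim1$ doubled entries per round, and at least $M/2$ calls are averaged. Hence the doubled entries contribute to $(\sum_k\|\bar u^k\|_p^p)^{1/p}$ an amount $\lesssim M^{-1}$ times their joint $l_p$ norm over all retained calls.

Third, suppose nonnegative numbers satisfy $v_j\lesssim\delta$, $\sum_jv_j\lesssim R$ and $\sum_j\mathcal E_j\lesssim R$. Since $n_j\le N_T/T$ for $j>T$, and $\delta=R/T$, we have $\sum_jn_jv_j\lesssim RN_T/T$. Hölder's inequality and (3) give

$$\sum_j\mathcal E_j^{1-\rho}(n_jv_j)^\rho\lesssim R\,\mathsf a.\tag{10}$$

Now put $\Omega_j=(\sum_k\|\bar\zeta_{[j]}^k\|_{r^*}^{r^*})^{2/r^*}$. By (1) and Proposition 3.2,

$$W_z^2\le\Big(\sum_j\nu_j^{\max}\Big)^\sigma\sum_j\Omega_j\lesssim H\sum_j\Omega_j .$$

*Case A.* By (9), the undoubled entries of $X$ have squared $l_s$ norm at most $U^{1-\sigma}K^\sigma\le K$ at each call. The doubled entries of the retained calls have total energy $\lesssim R$, and each has $e_j/\tilde\nu_j\le nh/\varepsilon\lesssim n/M$. Thus

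$$W_X^2\lesssim RK+M^{-2}R^{1-\sigma}(n/M)^\sigma\le RK+R\,\mathsf b/M^2 .$$

Part 2 of Lemma 3.1 gives $e_i/\tilde\mu_i\lesssim n_j\delta+e_j$. Also $e_i/\tilde\mu_i\le n_je_j/\varepsilon$. By (9),

$$\|\zeta_{[j]}\|_{r^*}^2\lesssim e_j+e_j^{1-\rho}\big(n_j\min(\delta,e_j)\big)^\rho .$$

The left side is convex in $\zeta$ and the right side is concave in $e_j$, so the same inequality holds for round averages. Take its $l_{1/(1-\rho)}$ norm over $k$. With $\mathcal E_j=\sum_k\bar e_j^k$, this gives

$$\Omega_j\lesssim\mathcal E_j+\mathcal E_j^{1-\rho}\big(n_j\min(\delta,\mathcal E_j)\big)^\rho .$$

Since $\sum_j\mathcal E_j\le RU$, (10) yields $W_z^2\lesssim HR\,\mathsf a$.

*Case B.* Part 2 of Lemma 3.1 gives $e_j/\tilde\nu_j\lesssim n/M+K$. By (9),

$$W_X^2\lesssim R^{1-\sigma}\big((n/M)^\sigma+K\big)\le R\,\mathsf b+RK .$$

The undoubled entries of $\zeta_{[j]}$ have squared $l_{r^*}$ norm at most $H(\Gamma_j+e_j)$ at each call. At the end of a round $\sum_j\Gamma_j\lesssim1$, so these entries contribute $\lesssim HR$ to $\sum_j\Omega_j$.

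Let $\mathcal E_j$ and $v_j$ be the sum and the maximum of $h_j$ over all retained calls. By (9), the doubled entries contribute $\lesssim M^{-2}\mathcal E_j^{1-\rho}(n_jv_j)^\rho$ to $\Omega_j$. Proposition 3.1 and (10) now give

$$W_z^2\lesssim H^2R+HR\,\mathsf a/M^2 .$$

In both cases every term is $O(R^2/H)$, by (3) and the definitions of $R$ and $K$. ■

### 3.5 Convergence

The updates of Algorithm 1 are analyzed with a $p$-norm potential, in the manner of Grove et al. (2001).

**Lemma 3.2** *Let $p\ge2$, $S^0>0$, $u^k\ge0$, $S^k=S^{k-1}+u^k$ and $g^k=(S^{k-1}/\|S^{k-1}\|_p)^{p-1}$. Then*

$$\|S^R\|_p\le\|S^0\|_p+\exp(\varepsilon)\sum_k\langle g^k,u^k\rangle+\frac{2p}\varepsilon\Big(\sum_k\|u^k\|_p^p\Big)^{1/p}.$$

**Proof** For scalars, considering separately $u\le\varepsilon S/p$ and $u>\varepsilon S/p$ gives

$$(S+u)^p\le S^p+p\exp(\varepsilon)S^{p-1}u+(2pu/\varepsilon)^p .$$

Put $a_k=\exp(\varepsilon)\langle g^k,u^k\rangle$ and $b_k=(2p/\varepsilon)\|u^k\|_p$. Summing over coordinates gives $\|S^k\|_p^p\le(\|S^{k-1}\|_p+a_k)^p+b_k^p$. The claim follows by induction, using $(A+B)^p+b^p\le(A+(B^p+b^p)^{1/p})^p$ for $A,B,b\ge0$. ■

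**Proof of Theorem 2.2, part 1** At every call, (1) and (7) give

$$\|x_{[j]}\|_r\le(1+3\varepsilon)X_j,\qquad \|Z\|_{s^*}\le(1+3\varepsilon)\sqrt{e_{\rm tot}} .$$

Since $\tilde\nu\ge\hat\nu$ and $\tilde\mu\ge\hat\mu$, the Cauchy–Schwarz inequality gives

$$\sum_j\hat\nu_j^{1/s^*}X_j\le\sqrt{e_{\rm tot}},\qquad \sum_{i\in j}\hat\mu_i^{1/r}z_i\le Z_j .$$

The coefficients in these two sums are the vectors $g^k$ of Lemma 3.2 for $S$ and for $Y_{[j]}$.

Write $\langle\cdot\rangle$ for the average over the retained calls of the stage, and put $V=\langle e_{\rm tot}\rangle$. Apply Lemma 3.2 to $S$ with $p=s$. Apply it also to each $Y_{[j]}$ with $p=r^*$, and take the $l_{s^*}$ norm over $j$. After division by $R$, the first and last terms of the lemma total at most $\varepsilon$, by Proposition 3.3 and the choice of a large $c_0$. Therefore

$$\|\langle x\rangle\|^2\le V+O(\varepsilon)(V+1),\qquad \|\langle z\rangle\|_*^2\le V+O(\varepsilon)(V+1).$$

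Put

$$\tau'=\tfrac12\|\langle x\rangle\|^2+\langle\ell\rangle,\qquad D'=\langle\mathbf 1^\top\alpha\rangle-\tfrac12\|\langle z\rangle\|_*^2 .$$

By convexity, the returned solutions satisfy $D'\le D\le\mathrm{OPT}\le P\le\tau'$. Lemma 2.1 gives $\tau'-D'\le O(\varepsilon)(V+1)$ and $D'\ge V/2-O(\varepsilon)(V+1)$. Since $\mathrm{OPT}\le1$, it follows that $V=O(1)$. Undoing the normalization,

$$\tau'-D'=O(\varepsilon\tau).$$

Start with one call at $\theta=\mathbf 1$. The norm $\|\cdot\|$ is within a factor $\sqrt N$ of the Euclidean norm, so initially $\tau\le N^2\,\mathrm{OPT}$. Start each later stage from the preceding $\langle x\rangle$ and $\langle\ell\rangle$. Then $\tau'\le\mathrm{OPT}+\tau/2$, so $\tau\le3\,\mathrm{OPT}$ after $O(\log2N)$ stages. One more stage gives relative gap $O(\varepsilon)$. Each stage uses $\lesssim RM\le5H^3T^*$ calls. ■

## 4. A Matching Lower Bound

This section proves part 2 of Theorem 2.2. As in classical oracle lower bounds (Nemirovski and Yudin, 1983) and their probabilistic variants (Arjevani et al., 2023), the instance contains a chain that is discovered one link at a time. Here each link hides both a kernel and a group. The two hidden choices produce the factors $\mathsf a$ and $\mathsf b$. We return to the original exponents, and the auxiliary notation of Section 3 is no longer in force.

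### 4.1 The Data Sets

Let $\kappa=16$, $T=\lfloor(T^*-1)/(5\kappa^2)\rfloor$ and $B=2T$. At least one call is always needed, so we may assume $T\ge1$.

Put $d=\lfloor(N_B/B+1)/2\rfloor$, so that $d\ge N_B/(3B)$. Since $N_B-B(d-1)\ge Bd$, the $B$ largest groups contain $B$ disjoint *bins* of $d$ kernels, each bin lying within one group. Let $B_j$ be the number of bins in group $j$. For $B_j>0$ put

$$\lambda_j=(B_j/B)^{1/s^*}(B_jd)^{-1/r^*}.$$

All kernels are linear, so an example is a vector with one Euclidean block per kernel. We apply $\|\cdot\|_*$ to its vector of block lengths. Each block has $2T+2$ orthogonal directions: one for $o$, one for the $u_j$, and one for each $y_t$ and each $v_t$, $1\le t\le T$. These vectors are defined as follows, and vanish in the blocks not mentioned.

- The vector $o$ has length $\lambda_j$ in every binned kernel of every group $j$.
- The vector $u_j$ has length $\kappa n^{1/s}$ in the first kernel of group $j$.
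- The vector $y_t$ lies in a kernel $i_t$ drawn uniformly from the bins not used by $i_1,\dots,i_{t-1}$. Its length is $\kappa Bd^{1/r^*}\lambda_j$, where $i_t\in j$.
- The vector $v_t$ lies in the first kernel of an independent, uniformly random group $j_t$. Its length is $(T\min(T,n)^\sigma)^{-1/2}$.

The data set $\mathcal D_1$ has one negative example at the origin, and the positive examples

$$o+u_j\quad(1\le j\le n),\qquad \xi_t=2o+y_t+v_t+2\sum_{t'<t}v_{t'}\quad(1\le t\le T).$$

The data set $\mathcal D_0$ is the same, except that $y_T=0$. We take $C=2$.

**Lemma 4.1** *$\mathrm{OPT}\ge1/8$ on $\mathcal D_0$, and $\mathrm{OPT}\le1/32$ on $\mathcal D_1$.*

**Proof** A feasible $\alpha$ puts some mass $\alpha_0\le2$ on the origin and distributes the same mass freely over the positive examples. Hence

$$\mathrm{OPT}=\max_{0\le\alpha_0\le2}\big(2\alpha_0-\tfrac12\alpha_0^2\gamma^2\big),$$

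where $\gamma$ is the least value of $\|\cdot\|_*$ on the convex hull of the positive examples. Deleting orthogonal components does not increase this norm, and $\|o\|_*=1$. Thus $\gamma\ge1$ and $\mathrm{OPT}=2/\gamma^2$.

The $v_t$ are orthogonal and occupy at most $\min(T,n)$ groups, with one kernel in each. By (1), $\|\sum_tv_t\|_*\le1$. On $\mathcal D_0$ this gives $\gamma\le\|\xi_T\|_*\le4$.

Now consider $\mathcal D_1$. Every convex combination of the $u_j$ has norm at least $\kappa$. If a convex combination of the $y_t$ puts mass $\Pi_j$ on group $j$, its $l_{r^*}$ norm in that group is at least

$$\kappa Bd^{1/r^*}\lambda_j\,\Pi_jB_j^{-1/r}=\kappa\,\Pi_j(B_j/B)^{-1/s}.$$

By Hölder's inequality its norm is again at least $\kappa$. A convex combination of the positive examples puts at least half its mass on one of the two families, so $\gamma\ge\kappa/2=8$. ■

### 4.2 What a Call Reveals

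Let $\langle\cdot,\cdot\rangle_\theta$ weight the $i$th block by $\theta_i$, and let $|\cdot|_\theta$ be the associated seminorm. As in the preceding proof, a call amounts to finding a point $\xi$ of least $|\cdot|_\theta$ in the convex hull of the positive examples. Its coefficients determine $\alpha$ and $E$, and $b=\alpha_0|\xi|_\theta^2-1$ is an optimal offset. A point $\xi$ of the hull is optimal exactly when $\langle\xi,\xi'\rangle_\theta\ge|\xi|_\theta^2$ for every positive example $\xi'$.

Let $\chi(\theta)$ be the minimum of $|u|_\theta^2$ over convex combinations $u$ of the $u_j$. Say that link $t$ *blocks* $\theta$ if $|y_t|_\theta\le|v_t|_\theta$.

**Lemma 4.2**

1. *If $|o|_\theta^2\ge\chi(\theta)$, some solution uses no $\xi_t$.*
2. *If link $t$ blocks $\theta$, some solution uses no $\xi_{t'}$ with $t'>t$.*
3. *Fix $\theta$ with $|o|_\theta^2<\chi(\theta)$. Conditionally on all earlier links, link $t$ of $\mathcal D_1$ blocks $\theta$ with probability at least $1/2$.*

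**Proof** For part 1, let $u$ attain $\chi(\theta)$ and take $\xi=o+u$. This point is optimal for the examples $o+u_j$, and $\langle\xi,\xi_t\rangle_\theta=2|o|_\theta^2\ge|\xi|_\theta^2$.

For part 2, let $\xi$ be optimal when the examples after $\xi_t$ are removed, and let $\pi_t$ be its coefficient on $\xi_t$. For $t'>t$, orthogonality gives

$$\langle\xi,\xi_{t'}-\xi_t\rangle_\theta=\pi_t\big(|v_t|_\theta^2-|y_t|_\theta^2\big)\ge0 .$$

So $\xi$ remains optimal for the full data set.

For part 3, let $\theta_{(j)}$ be the weight of the first kernel of group $j$. All these weights are positive, since $\chi(\theta)>0$, and

$$\chi(\theta)=\kappa^2n^{1-\sigma}\Big/\sum_j\theta_{(j)}^{-1}.$$

At least half of the bins are unused, so the conditional expectations satisfy

$$\mathbb E|y_t|_\theta^2\le\frac{2\kappa^2B}{d^\rho}|o|_\theta^2\le\frac{12\kappa^2T}{\mathsf a(B)}|o|_\theta^2,\qquad \mathbb E|v_t|_\theta^{-2}=\frac{\kappa^2T}{\mathsf b(T)\chi(\theta)}.$$

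Minimality of $T^*$ and monotonicity give $\mathsf a(B)\mathsf b(T)>(T^*-1)^2\ge25\kappa^4T^2$. By independence, $\mathbb E\big[|y_t|_\theta^2/|v_t|_\theta^2\big]\le12/25$. Markov's inequality finishes the proof. ■

**Proof of Theorem 2.2, part 2** Run the wrapper on $\mathcal D_1$, keeping a prefix of *exposed* links. If $|o|_\theta^2\ge\chi(\theta)$, answer using part 1 of Lemma 4.2. Otherwise expose further links until one blocks $\theta$, or none remain. Then answer using part 2, or using the full data set if all links are exposed.

Until link $T$ is exposed, the answers depend only on the exposed links. This includes the Gram rows: the blockwise inner product of $\xi_t$ with any later example involves only $o$ and $v_1,\dots,v_t$, and that of $o+u_j$ with any $\xi_t$ involves only $o$. Each query is therefore determined by the exposed links and the wrapper's random bits. By part 3, a call exposes at most two new links in expectation.

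Suppose the wrapper makes at most $T/8$ calls. With probability at least $3/4$, link $T$ is never exposed. The same answers are then valid for $\mathcal D_0$, and the wrapper gives the same output. By Lemma 4.1 no output is correct for both data sets. The two error probabilities thus sum to at least $3/4$, and one exceeds $1/3$. Hence more than $T/8=\Omega(T^*)$ calls are needed. ■

The bound also applies to finding a classifier whose blocks are spanned by the support vectors seen. If link $T$ is unexposed, such a classifier is orthogonal to $y_T$. The hinge losses at $\xi_T$ and at the origin then sum to at least $2-4\|x(\mathbf w)\|$. On $\mathcal D_1$ this gives $P\ge1/8\ge4\,\mathrm{OPT}$.

The unit-trace normalization of Aflalo et al. (2011) does not help either. Append a positive example equal to $\xi_T$ plus a component in a new direction of each block, with lengths chosen to equalize the traces. This changes neither the optimal values nor the argument. Then rescale the kernels and $C$ by reciprocal factors.

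## 5. Conclusions

The number of SVM calls needed for VSKL is determined, up to polylogarithmic factors at fixed accuracy, by one inequality in the sorted group sizes. The difficulties within groups and across groups multiply, even when they arise from different kernels. For a fixed number of groups, moving a kernel from a smaller group to a larger one cannot decrease $T^*$, so balanced groupings are the cheapest.

These are worst-case results for exact SVM solves. The powers of $\log N$ and $1/\varepsilon$ in the upper bound have not been optimized, and we make no claim about practical speed. The sharp dependence on $\varepsilon$ for a general grouping remains open. The lower bound also leaves open what can be gained by modifying the SVM subproblem, for example by adding a linear term.

## Appendix A.

This appendix proves Proposition 3.2, in the notation of Section 3.

**Proof** Let $\hat\nu^k$ and $\nu^k$ be the base weights of round $k$. Since $S^k$ increases coordinatewise,

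$$\sum_j(\hat\nu_j^{k+1}-\hat\nu_j^k)_+\le1-\frac{\|S^{k-1}\|_s^s}{\|S^k\|_s^s}\le s\log\frac{\|S^k\|_s}{\|S^{k-1}\|_s}.$$

We have $\|S^0\|_s=1$, and $\|X\|_s^2\le Un/\varepsilon$ at every call. Hence $\log\|S^R\|_s\lesssim1$ and

$$\sum_j\max_k\nu_j^k\lesssim1.\tag{11}$$

In Case A each round adds mass $\lesssim1/K$ to its base weights. Since $R/K=H$, the claim follows from (11).

In Case B, fix a round. Let $\omega^t$ and $f_t$ be the vector and the potential at its $t$th settled call, and let $F_t=\min f_t$. By Lemma 3.1, the $f_t$ increase pointwise with $t$, and $f_t(\omega^t)\le F_t+\delta$. Also $0\le F_t\le U$.

Let $\mathsf m_p$ denote the power mean of order $p$ of two positive numbers $u,v$. With $\iota=\beta/(1-\beta)$, Hölder interpolation gives

$$\mathsf m_\sigma\le\mathsf m_{1-\beta}\le\mathsf m_{1/2}^{\,\iota}\,\mathsf m_1^{1-\iota}\le\mathsf m_1-\frac\beta4(\sqrt u-\sqrt v)^2 .$$

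For $t<t'$, let $\omega'$ be the coordinatewise power mean of order $\sigma$ of $\omega^t$ and $\omega^{t'}$. It lies in $\mathcal W$. By (2), $E$ is concave in $(\omega_j^\sigma)_j$. Therefore

$$F_t\le f_t(\omega')\le\frac{f_t(\omega^t)+f_t(\omega^{t'})}2-\frac\beta4\sum_jc_j\Big(\sqrt{\omega_j^{t'}}-\sqrt{\omega_j^t}\Big)^2 .$$

Using $f_t\le f_{t'}$, we obtain

$$\sum_jc_j\Big(\sqrt{\omega_j^{t'}}-\sqrt{\omega_j^t}\Big)^2\le\frac2\beta\,(F_{t'}-F_t+2\delta).\tag{12}$$

We now apply the dyadic argument of Rademacher and Menshov. Every interval $[1,t]$ is a concatenation of at most $1+\log_2M$ intervals of the form $[1+a2^p,\,1+(a+1)2^p]$, with integers $a,p\geq0$. For each fixed length $2^p$, the right sides of (12) over such intervals in $[1,M]$ sum to at most $2(U+2)/\beta$. The Cauchy–Schwarz inequality gives

$$\sum_jc_j\max_t\Big(\sqrt{\omega_j^t}-\sqrt{\omega_j^1}\Big)^2\le(1+\log_2M)^2\,\frac{2(U+2)}\beta\lesssim1 .$$

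Moreover $\sum_jc_j\big(\sqrt{\omega_j^1}-1\big)^2\le f_1(\omega^1)\le U+\delta$. Since $c_j\ge K\nu_j$, it follows that

$$\sum_j\nu_j\max_t\Big(\sqrt{\omega_j^t}-1\Big)^2\lesssim1/K .$$

Finally, $\tilde\nu_j=\nu_j\omega_j\le2\nu_j+2\nu_j(\sqrt{\omega_j}-1)^2$. Bound the first term by (11), and sum the second over the $R$ rounds. This gives $\sum_j\nu_j^{\max}\lesssim1+R/K\lesssim H$. ■
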